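# EXACT RICCATI BALANCING BY TIME-PERIODIC OPTIMAL CONTROL, AND BALANCED TRUNCATION FROM FREQUENCY SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** LQG, bounded-real and positive-real balanced truncation are defined by two algebraic Riccati equations. It is shown that they can be computed from samples of the transfer function on the imaginary axis and at infinity, without Riccati equations or spectral factors. The decoupled blocks of a time-periodic optimal control problem define two Gramians that differ from the Riccati solutions but have exactly the same balanced coordinates. This holds for minimal systems that are stable and strictly bounded real or strictly positive real, or that have no imaginary poles in the LQG case. One singular value decomposition of a weighted Loewner matrix therefore gives models that converge to the Riccati balanced truncation of order $r$. The characteristic values must satisfy $\sigma_r>\sigma_{r+1}$ and, in the LQG case, $\sigma_1\sigma_{r+1}<1$. For accuracy $\tau$, $O(\mu\log^2(\kappa/\tau))$ samples with polynomially small errors suffice, where $\mu$ is a sectoriality constant and $\kappa$ bounds the problem data and an inverse gap. After a small explicit shift, the computed model retains passivity or contractivity. In the LQG case it solves initial value tracking problems with an error bound independent of the horizon, provided the discarded values are small enough. Convergence, without a rate, is also proved for singular positive-real problems and for stochastic balancing.

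**Mathematics Subject Classification.** 93B11, 49N10, 15A24, 93C80, 65Y05.

*Keywords and phrases:* Optimal control, diagonalization, Riccati equation, balanced truncation, data-driven model reduction, passivity.

## 1. Introduction

This paper shows that the Riccati based variants of balanced truncation can be computed directly from frequency samples. Given
$$
A\in\mathbb R^{n_y\times n_y},\quad B\in\mathbb R^{n_y\times n_u},\quad C\in\mathbb R^{n_z\times n_y},\quad D\in\mathbb R^{n_z\times n_u},\quad\text{with }(A,B,C)\text{ minimal},\tag{1.1}
$$
we consider the system
$$
\frac{\mathrm d}{\mathrm dt}y(t)+Ay(t)=Bu(t),\qquad z(t)=Cy(t)+Du(t).\tag{1.2}
$$
An invertible mass matrix can be absorbed into $A$ and $B$. We write
$$
\Phi(s)=(sI+A)^{-1},\qquad G_0(s)=C\Phi(s)B,\qquad G(s)=G_0(s)+D,
$$
and call $A$ *stable* if its eigenvalues have positive real parts.

Balanced truncation reduces (1.2) by making two Gramians equal and diagonal and deleting the states with small diagonal entries. When the Gramians solve suitable Riccati equations, the reduced model has additional properties. Linear-quadratic-Gaussian (LQG) balancing [3] applies to unstable systems and is adapted to optimal control. Bounded-real (BR) balancing [4] preserves contractivity, and positive-real (PR) balancing [5, 6] preserves passivity. All three are formulated in terms of the system matrices. Often, however, only values $G(i\omega)$ are available, from measurements or from independent steady-state solves.

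For Lyapunov Gramians this difficulty was resolved by Gosea, Gugercin and Beattie [7], who combine quadrature with Loewner matrices. Reiter, Gosea and Gugercin [8] extended that approach to bounded-real, positive-real and stochastic balancing. Their extension needs samples of spectral factors, which depend on $G$ at all frequencies, and they leave open how these could be obtained in practice. The papers [9, 10] return to this problem and approximate the Riccati solutions from samples near or on the imaginary axis.

Our approach is motivated by the diagonalization method of Heinkenschloss and Kroeger [1], which extends [2] to general system matrices. In [1] the time-periodic linear-quadratic problem splits into one $2n_y\times2n_y$ block per frequency. The initial value problem, to which the Riccati equations belong, does not split, and the periodic problem is used only to precondition it. We show that, for balancing, the periodic problem is an exact substitute. For $s\in i\mathbb R\cup\{\infty\}$ define a sign $\epsilon$ and two weights by
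$$
\begin{array}{l|ccc}
 &\epsilon&\Psi_c(s)&\Psi_o(s)\\\hline
\text{LQG}&1&I+G^*G&I+GG^*\\
\text{BR}&-1&I-G^*G&I-GG^*\\
\text{PR }(n_u=n_z)&-1&G+G^*&G+G^*
\end{array}\tag{1.3}
$$
Integrating the off-diagonal parts of the inverse blocks gives the *periodic Gramians*
$$
P_c=\frac1{2\pi}\int_{\mathbb R}\big(\Phi B\,\Psi_c^{-1}B^T\Phi^*\big)(i\omega)\,\mathrm d\omega,\qquad
P_o=\frac1{2\pi}\int_{\mathbb R}\big(\Phi^*C^T\Psi_o^{-1}C\Phi\big)(i\omega)\,\mathrm d\omega.\tag{1.4}
$$
They can be arbitrarily far from the Riccati solutions $Y$ and $X$. Nevertheless, under the regularity assumption (2.1) below,
$$
X=Y=\Sigma\ \text{ diagonal}\qquad\Longrightarrow\qquad P_c=P_o=\Sigma(I+\epsilon\Sigma^2)^{-1}.
$$
The weights in (1.4) at one frequency involve only the sample of $G$ at that frequency.

The main contribution is this equivalence and the resulting algorithm, which needs samples of $G$ and one singular value decomposition (SVD). Under (2.1) and the separation condition (2.9), the algorithm converges to the Riccati balanced truncation itself (Theorems 2.3 and 3.3). Under the same conditions we prove a guarantee for finitely many inexact samples, including passivity or contractivity of the slightly shifted model (Theorem 3.4). The state dimension and the smallest characteristic value do not appear in it.

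The ingredients of the equivalence are classical: the sign function of a Hamiltonian matrix [11, 12] and the gap between extremal Riccati solutions [13]. A precursor is Zhou's result [14] that, for square minimum-phase systems, stochastic balancing agrees with balancing weighted by $G^{-1}$. To our knowledge, it has not been shown before that the pointwise weights (1.3) reproduce LQG, bounded-real and positive-real truncation.

Section 2 proves the equivalence, and Section 3 states and analyzes the algorithm. Section 4 returns to the initial value optimal control problem. Section 5 treats singular positive-real problems and stochastic balancing, so that all three variants in [8] are covered. Appendix A contains a perturbation argument.

## 2. Periodic problem

We first bring the three pairs of Riccati equations into one form. We then invert the blocks of the periodic optimality system and integrate over the frequencies. Norms of matrices are spectral norms, and $\|\cdot\|_\infty$ is the supremum over $\operatorname{Re}s>0$.

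### 2.1. Problem specification and Riccati equations

Until Section 5 we assume
$$
\begin{aligned}
&\text{LQG:}&&A\text{ has no eigenvalue on }i\mathbb R;\\
&\text{BR, PR:}&&A\text{ is stable and }\Psi_c(s)\succ0\text{ for all }s\in i\mathbb R\cup\{\infty\}.
\end{aligned}\tag{2.1}
$$
Then $\Psi_o\succ0$ as well. Let $R_c=\Psi_c(\infty)$ and $R_o=\Psi_o(\infty)$. Put $F=\epsilon R_c^{-1}D^T$ in the LQG and BR cases and $F=R_c^{-1}$ in the PR case, and define
$$
\widehat A=A+BFC,\qquad W=BR_c^{-1}B^T,\qquad Q=C^TR_o^{-1}C.
$$
In all three cases the Riccati equations are
$$
\widehat A^TX+X\widehat A+\epsilon XWX=Q,\qquad
\widehat AY+Y\widehat A^T+\epsilon YQY=W.\tag{2.2}
$$
The following facts are standard; see [3, 4, 6] and [15], Chapter 13.

**Theorem 2.1.** *If (1.1) and (2.1) hold, then (2.2) has unique symmetric solutions for which $\widehat A+\epsilon WX$ and $\widehat A+\epsilon YQ$ are stable. They are positive definite, and there are state coordinates in which*
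$$
X=Y=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_{n_y}),\qquad\sigma_1\ge\dots\ge\sigma_{n_y}>0.
$$
*Let $(A_r,B_r,C_r,D)$ be obtained by keeping the first $r<n_y$ of these states, and let $G_r$ be its transfer function. If $\sigma_r>\sigma_{r+1}$, then in the BR and PR cases $A_r$ is stable and $G_r$ is bounded real or positive real, respectively. In the BR case, $\|G-G_r\|_\infty\le2\sum_{j>r}\sigma_j$.*

We call $(A_r,B_r,C_r,D)$ the *Riccati balanced truncation*.

### 2.2. Inverse of the diagonal blocks

For $s\in i\mathbb R$ let
$$
K(s)=\begin{pmatrix}sI+\widehat A&-W\\ \epsilon Q&\bar sI+\widehat A^T\end{pmatrix}
=\begin{pmatrix}I&0\\0&-I\end{pmatrix}(sI+H),\qquad
H=\begin{pmatrix}\widehat A&-W\\-\epsilon Q&-\widehat A^T\end{pmatrix}.\tag{2.3}
$$
In the LQG case with $D=0$, these are the blocks in [1], equation (2.16), for the trapezoidal rule, up to a scaling of the block rows. The control weight of [1] is absorbed into $B$, and $s=(2/\delta t)(1-\zeta)/(1+\zeta)$ for the $n_t$-th roots of unity $\zeta\ne-1$.

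**Lemma 2.2.** *If (2.1) holds, then $K(s)$ is invertible for all $s\in i\mathbb R$, and*
$$
[K(s)^{-1}]_{12}=\Phi B\Psi_c^{-1}B^T\Phi^*,\qquad
[K(s)^{-1}]_{21}=-\epsilon\,\Phi^*C^T\Psi_o^{-1}C\Phi.\tag{2.4}
$$
*Moreover,*
$$
\|K(s)^{-1}\|\le\|\Phi(s)\|+c_G\big(\|\Phi(s)B\|+\|C\Phi(s)\|\big)^2,\tag{2.5}
$$
*where $c_G$ is bounded by a fixed polynomial in the suprema of $\|G\|$, $\|\Psi_c^{-1}\|$ and $\|\Psi_o^{-1}\|$ over $i\mathbb R$.*

*Proof.* Expanding the products shows that in each case
$$
\begin{aligned}
\Psi_c&=(I+FG_0)^*R_c(I+FG_0)+\epsilon G_0^*R_o^{-1}G_0,\\
\Psi_o&=(I+G_0F)R_o(I+G_0F)^*+\epsilon G_0R_c^{-1}G_0^*.
\end{aligned}\tag{2.6}
$$
In the LQG and BR cases this uses $R_c^{-1}D^T=D^TR_o^{-1}$.

Suppose that $K(s)(y;p)=(f;g)$, and set
$$
u=R_c^{-1}B^Tp-FCy,\qquad w=-\epsilon R_o^{-1}Cy-F^TB^Tp.
$$
The two block rows become
$$
y=\Phi(f+Bu),\qquad p=\Phi^*(g+C^Tw).\tag{2.7}
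$$

If $f=0$, then $Cy=G_0u$ and $B^Tp=R_c(I+FG_0)u$, which expresses $w$ in terms of $u$. Inserting these into $B^Tp=B^T\Phi^*g+G_0^*w$ and using (2.6) gives
$$
\Psi_cu=B^T\Phi^*g.
$$
In particular, $f=g=0$ forces $u=0$, $w=0$ and $y=p=0$. Thus $K(s)$ is invertible.

If $g=0$, then $B^Tp=G_0^*w$ and $Cy=-\epsilon R_o(I+G_0F)^*w$, which expresses $u$ in terms of $w$. Inserting these into $Cy=C\Phi f+G_0u$ gives
$$
-\epsilon\Psi_ow=C\Phi f.
$$
Together with (2.7), these formulas prove (2.4), and (2.5) follows by superposition. ☐

### 2.3. Balancing with the periodic Gramians

**Theorem 2.3.** *If (1.1) and (2.1) hold, then $I+\epsilon YX$ is invertible and*
$$
P_c=(I+\epsilon YX)^{-1}Y,\qquad P_o=X(I+\epsilon YX)^{-1}.\tag{2.8}
$$
*In the coordinates of Theorem 2.1,*
$$
P_c=P_o=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_y}),\qquad\lambda_j=\frac{\sigma_j}{1+\epsilon\sigma_j^2}>0.
$$

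*Proof.* The equations (2.2) are equivalent to
$$
H\begin{pmatrix}I\\-\epsilon X\end{pmatrix}=\begin{pmatrix}I\\-\epsilon X\end{pmatrix}(\widehat A+\epsilon WX),\qquad
H\begin{pmatrix}Y\\I\end{pmatrix}=-\begin{pmatrix}Y\\I\end{pmatrix}(\widehat A+\epsilon YQ)^T.
$$
Hence the two block columns span the spectral subspaces of $H$ for the open right and left half-planes. These subspaces are complementary, so $I+\epsilon YX$ is invertible. The projector onto the first along the second is
$$
E=\begin{pmatrix}I\\-\epsilon X\end{pmatrix}(I+\epsilon YX)^{-1}\begin{pmatrix}I&-Y\end{pmatrix}.
$$
The integral formula for the matrix sign function [11] gives
$$
\frac1{2\pi}\int_0^\infty\big[(i\omega I+H)^{-1}+(-i\omega I+H)^{-1}\big]\mathrm d\omega=\tfrac12\operatorname{sign}(H)=E-\tfrac12I.
$$
By (2.3) and (2.4), the $(1,2)$ and $(2,1)$ blocks of the left hand side are $-P_c$ and $-\epsilon P_o$. Comparing them with the blocks of $E$ proves (2.8). Setting $X=Y=\Sigma$ gives the diagonal form. The $\lambda_j$ are nonzero, and they are positive because $P_c\succeq0$ by (1.4). ☐

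It remains to check that the two pairs of Gramians select the same states. The relevant condition is
$$
\sigma_r>\sigma_{r+1}\qquad\text{and, in the LQG case,}\qquad\sigma_1\sigma_{r+1}<1.\tag{2.9}
$$

**Corollary 2.4.** *Let (1.1) and (2.1) hold. The gap*
$$
\gamma=\min_{i\le r}\lambda_i-\max_{j>r}\lambda_j\tag{2.10}
$$
*is positive if and only if (2.9) holds. In that case, truncation to the $r$ dominant states of $(P_c,P_o)$ is the Riccati balanced truncation.*

*Proof.* We have
$$
\lambda_i-\lambda_j=\frac{(\sigma_i-\sigma_j)(1-\epsilon\sigma_i\sigma_j)}{(1+\epsilon\sigma_i^2)(1+\epsilon\sigma_j^2)},
$$
and the denominator is positive by Theorem 2.3. Under (2.9), the numerator is positive for all $i\le r<j$. Conversely, if $\gamma>0$, the pairs $(i,j)=(r,r+1)$ and $(1,r+1)$ give (2.9). ☐

**Remark 2.5.** The periodic Gramians do not approximate the Riccati solutions. In the PR case with $G(s)=1/(s+1)+d$, $d>0$, one finds
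$$
X=Y=1+2d-2\sqrt{d^2+d},\qquad P_c=P_o=\frac1{4\sqrt{d^2+d}}.
$$
As $d\to0$, the first quantity tends to one and the second to infinity.

**Remark 2.6.** The second condition in (2.9) can fail. For $A=\operatorname{diag}(-a,b)$ with $a>b>0$, $B=C=I$ and $D=0$, the periodic Gramians rank the unstable state last, whereas LQG balancing ranks it first. The condition does hold in the range where the standard LQG error bound is smaller than the robust stability margin, that is, when
$$
2\sum_{j>r}\sigma_j(1+\sigma_j^2)^{-1/2}<(1+\sigma_1^2)^{-1/2}.
$$
Indeed, this inequality implies $\sigma_{r+1}^2(1+\sigma_1^2)<1+\sigma_{r+1}^2$.

## 3. Balanced truncation from samples

We now apply quadrature to (1.4). The passage from quadrature factors to Loewner matrices follows [7].

### 3.1. Discretized Gramians and algorithm

Choose two quadrature rules for $\frac1{2\pi}\int_{\mathbb R}f(i\omega)\,\mathrm d\omega$. The first has nodes $s_j\in i\mathbb R$ and weights $a_j>0$. The second has nodes $t_k\in i\mathbb R$, distinct from all $s_j$, and weights $b_k>0$. The reduced model is computed in three steps:

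1. From the samples $G(s_j)$ and $G(t_k)$ form
$$
\Theta_j=a_j^{1/2}\Psi_c(s_j)^{-1/2},\qquad\Xi_k=b_k^{1/2}\Psi_o(t_k)^{-1/2}.
$$

2. With $D=G(\infty)$ and $G_0=G-D$, assemble the block matrices
$$
\begin{aligned}
\mathbb L_{kj}&=\Xi_k\frac{G_0(s_j)-G_0(t_k)}{t_k-s_j}\Theta_j,&\qquad\mathbb B_k&=\Xi_kG_0(t_k),\\
\mathbb M_{kj}&=\Xi_k\frac{t_kG_0(t_k)-s_jG_0(s_j)}{t_k-s_j}\Theta_j,&\qquad\mathbb G_j&=G_0(s_j)\Theta_j.
\end{aligned}\tag{3.1}
$$

3. Compute the rank-$r$ truncated SVD $\widetilde Z\widetilde\Lambda\widetilde V^*$ of $\mathbb L$, and set
$$
\widetilde A=\widetilde\Lambda^{-1/2}\widetilde Z^*\mathbb M\widetilde V\widetilde\Lambda^{-1/2},\qquad
\widetilde B=\widetilde\Lambda^{-1/2}\widetilde Z^*\mathbb B,\qquad
\widetilde C=\mathbb G\widetilde V\widetilde\Lambda^{-1/2}.\tag{3.2}
$$

The samples and Step 1 are independent across the frequencies. If the rules and the data are closed under conjugation, only nonnegative frequencies have to be sampled, and a standard unitary transformation makes all matrices real [7].

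**Lemma 3.1.** *Let $U$ have the block columns $\Phi(s_j)B\Theta_j$, and let $L^*$ have the block rows $\Xi_kC\Phi(t_k)$. Then $UU^*$ and $LL^*$ are the quadrature sums for $P_c$ and $P_o$, and*
$$
\mathbb L=L^*U,\qquad\mathbb M=L^*AU,\qquad\mathbb B=L^*B,\qquad\mathbb G=CU.\tag{3.3}
$$

*Proof.* Use the resolvent identities $(t-s)\Phi(t)\Phi(s)=\Phi(s)-\Phi(t)$ and $(t-s)\Phi(t)A\Phi(s)=t\Phi(t)-s\Phi(s)$. ☐

### 3.2. Convergence

The next lemma concerns an arbitrary pair of Gramians. Under a change of state $y=S\widehat y$, they transform into $S^{-1}P_cS^{-T}$ and $S^TP_oS$.

**Lemma 3.2.** *There is an absolute constant $c$ with the following property. Suppose that $P_c,P_o\succ0$ both equal $\operatorname{diag}(\lambda_j)$ in some coordinates, with gap $\gamma>0$ as in (2.10). Let $(A_r,B_r,C_r)$ be the truncation in those coordinates. Let $\kappa\ge2$ bound $1/\gamma$ and the norms of $A,B,C,P_c,P_o$ in the original coordinates. Suppose that $\eta\le\kappa^{-c}$, that*
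$$
\|UU^*-P_c\|\le\eta^2,\qquad\|LL^*-P_o\|\le\eta^2,
$$
*and that Step 3 is applied to four matrices within distance $\eta$ of those in (3.3). Then $\|A_r\|,\|B_r\|,\|C_r\|\le\kappa^c$, and there is a unitary $O$ such that*
$$
\|O^*\widetilde AO-A_r\|+\|O^*\widetilde B-B_r\|+\|\widetilde CO-C_r\|\le\kappa^c\eta.\tag{3.4}
$$

*Proof.* See Appendix A. ☐

We call a sequence of rules *convergent* if it converges to the integral for every $f$ such that $(1+\omega^2)f(i\omega)$ is continuous on $\mathbb R\cup\{\infty\}$. The frequencies of the periodic trapezoidal scheme give an example. Fix $\delta t$, let $\varphi_k=(2\pi k+\varphi_0)/n_t$, $k=1,\dots,n_t$, and take
$$
s_k=\frac{2i}{\delta t}\tan\frac{\varphi_k}2,\qquad a_k=\frac1{n_t\,\delta t\cos^2(\varphi_k/2)}.
$$
These are Riemann sums in $\varphi$, so they converge as $n_t\to\infty$. The offsets $\varphi_0$ can be chosen to produce disjoint node sets that avoid infinity and any given finite set.

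**Theorem 3.3.** *Let (1.1), (2.1) and (2.9) hold. Along convergent sequences of rules, the matrices (3.2) converge, up to unitary changes of basis, to the Riccati balanced truncation.*

*Proof.* The integrands in (1.4) are rational in $\omega$, have no real poles, and are $O(\omega^{-2})$. Hence $UU^*\to P_c$ and $LL^*\to P_o$. Apply Corollary 2.4 and Lemmas 3.1 and 3.2. ☐

### 3.3. Finitely many inexact samples

Let
$$
\mu\ge\sup_{\omega\in\mathbb R}|\omega|\,\|K(i\omega)^{-1}\|.\tag{3.5}
$$
The supremum is finite and at least one. Let $\kappa\ge2$ be an upper bound for
$$
\mu,\quad1/\gamma,\quad\|A\|,\ \|B\|,\ \|C\|,\ \|D\|,\quad\sup_{i\mathbb R}\|\Phi\|,\quad\sup_{i\mathbb R}\|\Psi_c^{-1}\|,\quad\sup_{i\mathbb R}\|\Psi_o^{-1}\|.\tag{3.6}
$$
These constants may be evaluated in any one minimal realization of $G$, since the algorithm does not use the realization.

For $\ell\ge4$ put $h=\pi/(\mu\ell)$ and $J=\lceil\ell/h\rceil$. We use the logarithmically spaced nodes
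$$
s=\pm ie^{jh},\qquad t=\pm ie^{(j+1/2)h},\qquad|j|\le J,\tag{3.7}
$$
with weights $h|s|/(2\pi)$ and $h|t|/(2\pi)$. They involve $4J+2=O(\mu\ell^2)$ positive frequencies.

**Theorem 3.4.** *There is an absolute constant $c_0$ such that the following holds. Assume (1.1), (2.1) and (2.9). Let $0<\tau<1$ and $\ell\ge c_0\log(\kappa/\tau)$. Run Steps 1–3 on the nodes (3.7), using samples and a value $\widetilde D$ of $D$ whose errors are at most $e^{-2\ell}$. Then the left hand side of (3.4) is at most $e^{-\ell/4}$ for some unitary $O$.*

*Moreover, let $\delta=e^{-\ell/16}$ and*
$$
\widetilde G(s)=\widetilde C\big((s+\delta)I+\widetilde A\big)^{-1}\widetilde B+\widetilde D.\tag{3.8}
$$
*In the BR and PR cases, $\widetilde A+\delta I$ is stable and the following statements hold.*

*(i) In the PR case, $\widehat G=\widetilde G+\delta I$ is positive real and $\|G-\widehat G\|_\infty\le\|G-G_r\|_\infty+\tau$.*

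*(ii) In the BR case, $\widehat G=\widetilde G/(1+\delta)$ is bounded real and $\|G-\widehat G\|_\infty\le2\sum_{j>r}\sigma_j+\tau$.*

*Proof.* We write $x\lesssim x'$ if $x\le\kappa^cx'$ for an absolute constant $c$. By (2.3), (2.5) and (3.6), $\|H\|\lesssim1$ and $\|(i\omega I+H)^{-1}\|\lesssim1$.

*Quadrature error.* Define
$$
\mathcal F(x)=\frac{e^x}{2\pi}\big[(ie^xI+H)^{-1}+(-ie^xI+H)^{-1}\big]=\frac{e^x}{\pi}H(ie^xI+H)^{-1}(-ie^xI+H)^{-1}.
$$
The off-diagonal blocks of $\int_{\mathbb R}\mathcal F$ are $-P_c$ and $-\epsilon P_o$. The rules (3.7) are truncated trapezoidal rules for this integral.

If $|\operatorname{Im}x|\le1/(2\mu)$, then $|e^x-e^{\operatorname{Re}x}|\le e^{\operatorname{Re}x}/(2\mu)$. By (3.5) and a Neumann series, both resolvents exist at $x$, and their norms are at most twice those at $\operatorname{Re}x$. We use the uniform resolvent bound for $\operatorname{Re}x\le0$ and (3.5) for $\operatorname{Re}x\ge0$. This shows that $\mathcal F$ is analytic in the strip and
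$$
\|\mathcal F(x)\|\lesssim e^{-|\operatorname{Re}x|}.
$$
In particular, $\|P_c\|,\|P_o\|\lesssim1$.

Suppose that a function is analytic in $|\operatorname{Im}x|<a$, decays uniformly there, and has $L^1$ norm at most $m$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2m/(e^{2\pi a/h}-1)$; see [16], Theorem 5.1. We apply this to $v^*\mathcal Fw$ for unit vectors $v,w$, and to its translate by $h/2$. Here $2\pi a/h=\ell$. Since $Jh\ge\ell$, the omitted terms also contribute $\lesssim e^{-\ell}$. Therefore
$$
\|UU^*-P_c\|+\|LL^*-P_o\|\lesssim e^{-\ell}.
$$

*Sample errors.* The exact weights satisfy $\Psi_c,\Psi_o\succeq\kappa^{-1}I$. For large $c_0$ the perturbed weights are positive definite, and their inverse square roots change by $\lesssim e^{-2\ell}$.

The moduli of a node $s$ and a node $t$ differ by a factor of at least $e^{h/2}$, and $h\le1$. Hence
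$$
|s|+|t|\le\frac5h|t-s|,\qquad|s|,|t|\le e^{\ell+2}.
$$
The quadrature weights contribute the factor $h|st|^{1/2}/(2\pi)$ to a block of $\mathbb L$ or $\mathbb M$. It follows that every block in (3.1) changes by $\lesssim e^{\ell}e^{-2\ell}$. There are $\lesssim\ell^2$ block rows and columns, so each of the four matrices changes by $\lesssim\ell^2e^{-\ell}\lesssim e^{-\ell/2}$.

Lemma 3.2 now applies with $\eta\lesssim e^{-\ell/2}$. For large $c_0$ it gives the bound $e^{-\ell/4}=\delta^4$. From here on we use the basis defined by $O$.

*Structure and error bounds.* For $i\le r$ we have $\sigma_i^{-1}+\epsilon\sigma_i=\lambda_i^{-1}\le\kappa$. Also, $\sigma_i<1$ if $\epsilon=-1$. In all three cases, therefore,
$$
\sigma_1\lesssim1,\qquad\sigma_r^{-1}\lesssim1.\tag{3.9}
$$
In the BR and PR cases, the first equation in (2.2) reads, respectively,
$$
\begin{aligned}
A^TX+XA&=C^TC+(XB+C^TD)R_c^{-1}(XB+C^TD)^T,\\
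A^TX+XA&=(XB-C^T)R_c^{-1}(XB-C^T)^T.
\end{aligned}
$$
With $\Sigma_r=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, the leading block gives $A_r^T\Sigma_r+\Sigma_rA_r\succeq0$. Thus
$$
\big\|((s+\delta)I+A_r)^{-1}\big\|\le(\sigma_1/\sigma_r)^{1/2}\delta^{-1}\lesssim\delta^{-1},\qquad\operatorname{Re}s\ge0.
$$
The computed matrices are within $\delta^4$ of the exact ones. For large $c_0$, a Neumann series shows that $\widetilde A+\delta I$ is stable and
$$
\|\widetilde G-G_r(\cdot+\delta)\|_\infty\lesssim\delta^2.\tag{3.10}
$$
After increasing $c_0$, the left hand side is at most $\delta$. The function $G_r(\cdot+\delta)$ is positive real or bounded real by Theorem 2.1, and hence so is $\widehat G$.

Finally, $\|G'\|_\infty\lesssim1$ by the maximum principle. Consequently,
$$
\|G-\widehat G\|_\infty\le\|G-G(\cdot+\delta)\|_\infty+\|G-G_r\|_\infty+2\delta\le\|G-G_r\|_\infty+\kappa^c\delta.
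$$
The last term is at most $\tau$ for large $c_0$. Theorem 2.1 gives the bound in (ii). ☐

**Remark 3.5.** Consider quasi-uniform finite element discretizations of a parabolic problem with a bounded coercive form, written in $L^2$-orthonormal bases. Suppose that the control and observation forms are bounded on the energy space. Testing $(i\omega I+A)y=f$ and $(i\omega I+A)y=Bu$ with $y$, and doing the same for the adjoint, bounds
$$
|\omega|\,\|\Phi\|,\qquad|\omega|\,\|\Phi B\|^2,\qquad|\omega|\,\|C\Phi\|^2
$$
independently of the mesh. Passing to a minimal realization by an orthogonal Kalman decomposition does not increase these norms.

Suppose also that $\Psi_c^{-1}$ and $\Psi_o^{-1}$ are uniformly bounded, which is automatic in the LQG case. Then (2.5) shows that $\mu$ can be chosen independently of the mesh width $\Delta x$. The number of samples is $O(\log^2(1/(\tau\gamma\,\Delta x)))$ as $\tau\gamma\,\Delta x\to0$. The implied constant depends on the gain of $G$, and therefore on the control weight, and on the bounds for the inverse weights.

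### 3.4. Comparison with previous quadrature approaches

If $\Psi_c$ and $\Psi_o$ are replaced by identities, Steps 1–3 are the method of [7]. The only additional work here is one inverse square root of an $n_u\times n_u$ or $n_z\times n_z$ matrix per node.

In [8], quadrature is applied to integral representations of $X$ and $Y$ themselves, which is why spectral factors enter. The methods of [9, 10] also weight Loewner matrices with factors computed from samples, and they derive these factors as approximations to factors of $X$ and $Y$. Theorem 2.3 shows that approximating $X$ and $Y$ is unnecessary. The sums $UU^*$ and $LL^*$ converge to different matrices, and the reduced model still has the correct limit.

## 4. Initial value problem

We now use the LQG case to obtain an approximate solution of the initial value problem without an outer iteration. Given $T>0$ and $u_d,z_d\in L^2(0,T)$, consider
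$$
\min\ \frac12\int_0^T\|u(t)-u_d(t)\|^2+\|z(t)-z_d(t)\|^2\,\mathrm dt\qquad\text{s.t. (1.2) and }y(0)=0.\tag{4.1}
$$
This covers the problems of [1] with a tracking objective. The control weight is absorbed into $B$. Initial data and source terms are absorbed into $z_d$ by one uncontrolled state solve.

**Theorem 4.1.** *Let the assumptions of Theorem 3.4 hold in the LQG case, and suppose that*
$$
e_r:=2\sum_{j>r}\frac{\sigma_j}{(1+\sigma_j^2)^{1/2}}+\tau<\beta:=(1+\sigma_1^2)^{-1/2}.
$$
*Let $(u,z)$ solve (4.1), and let $(\widetilde u,\widetilde z)$ solve the same problem for the model (3.8). Then, for every $T>0$,*
$$
\|(u,z)-(\widetilde u,\widetilde z)\|_{L^2(0,T)}\le\frac{e_r}{\beta-e_r}\,\|(u_d,z_d)\|_{L^2(0,T)}.
$$

*Proof.* Let $\mathcal V$ be the transfer function from $v$ to $(u,z)$ under the feedback
$$
u=-(FC+R_c^{-1}B^TX)y+R_c^{-1/2}v.
$$
Its state matrix is $N=\widehat A+WX$. Define $\mathcal V_r$ and $N_r$ in the same way from the Riccati balanced truncation and $\Sigma_r$.

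We use the following facts on normalized coprime factors [17, 18]. The function $\mathcal V$ is inner and has the Hankel singular values $\sigma_j(1+\sigma_j^2)^{-1/2}$. The function $\mathcal V_r$ is its Lyapunov balanced truncation, so $\|\mathcal V-\mathcal V_r\|_\infty\le e_r-\tau$.

Let $\widetilde{\mathcal V}$ be obtained by applying the feedback that defines $\mathcal V_r$ to the model (3.8), in the basis $O$. By (2.2),
$$
N^TX+XN=Q+XWX\succeq0,
$$
and the leading block gives $N_r^T\Sigma_r+\Sigma_rN_r\succeq0$. The argument for (3.10) shows that $\widetilde{\mathcal V}$ is stable and $\|\widetilde{\mathcal V}-\mathcal V_r(\cdot+\delta)\|_\infty\lesssim\delta^2$.

Theorem 2.3 gives $X\preceq(1+\sigma_1^2)P_o$, so $\|X\|\lesssim1$ by (3.9). On the imaginary axis,
$$
\begin{pmatrix}I\\-X\end{pmatrix}(sI+N)^{-1}=(sI+H)^{-1}\begin{pmatrix}I\\-X\end{pmatrix}.
$$
Hence $\|\mathcal V'\|_\infty\lesssim1$. As in the proof of Theorem 3.4, $\|\mathcal V-\widetilde{\mathcal V}\|_\infty\le e_r$ if $c_0$ was chosen large enough.

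Let $\mathcal V_T$ and $\widetilde{\mathcal V}_T$ be the corresponding convolution operators on $L^2(0,T)$. Their ranges $\Gamma$ and $\widetilde\Gamma$ are the closed subspaces of feasible pairs $(u,z)$ for the two models.

Extend $v\in L^2(0,T)$ by zero. Its response under $\mathcal V$ on $(0,\infty)$ has norm $\|v\|$. The part after time $T$ has norm at most $(1-\beta^2)^{1/2}\|v\|$, because $(1-\beta^2)^{1/2}$ is the Hankel norm of $\mathcal V$. Thus
$$
\|\mathcal V_Tv\|\ge\beta\|v\|,\qquad\|\widetilde{\mathcal V}_Tv\|\ge(\beta-e_r)\|v\|.
$$
Every unit vector in either subspace is therefore within $e_r/(\beta-e_r)$ of the other subspace. The orthogonal projectors onto $\Gamma$ and $\widetilde\Gamma$ then differ by at most this amount. The two optimal pairs are the projections of $(u_d,z_d)$, which proves the claim. ☐

One set of samples and one SVD thus serve all horizons and all tracking data, for stable and unstable $A$. Each sample requires $\min(n_u,n_z)$ right hand sides, so the approach is economical when there are few inputs or few outputs.

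## 5. Extensions

### 5.1. Singular positive-real problems

Many passive systems have $D=0$. Then the Riccati equations (2.2) do not exist and the integrals (1.4) can diverge. Positive-real balancing instead uses the least symmetric solution $X$ of
$$
\begin{pmatrix}A^TX+XA&C^T-XB\\C-B^TX&D+D^T\end{pmatrix}\succeq0,\tag{5.1}
$$
and the least solution $Y$ of the same inequality for $(A^T,C^T,B^T,D^T)$. For minimal positive-real systems these solutions exist and are positive definite. Under (2.1) they agree with those of Theorem 2.1 [13, 19]. The algorithm needs no modification.

**Theorem 5.1.** *Let (1.1) hold with $A$ stable. Suppose that $\Psi=G+G^*$ is positive semidefinite on $i\mathbb R$ and that $\det\Psi$ does not vanish identically. Define the Riccati balanced truncation through (5.1), and assume $\sigma_r>\sigma_{r+1}$. Along convergent sequences of rules whose nodes avoid the zeros of $\det\Psi$, the matrices (3.2) converge, up to changes of basis, to $(A_r,B_r,C_r)$.*

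*Proof.* For $\nu>0$ replace $D$ by $D+\nu I/2$, which replaces $\Psi$ by $\Psi+\nu I$. The new system satisfies (2.1), and we mark its matrices by the index $\nu$.

The solution sets of (5.1) shrink as $\nu\downarrow0$. Hence $X_\nu$ increases and stays below $X$. Its limit solves (5.1) and therefore equals $X$. Likewise, $Y_\nu\uparrow Y$. By Theorem 2.3,
$$
P_{c,\nu}^{-1}=Y_\nu^{-1}-X_\nu\ \downarrow\ \Delta:=Y^{-1}-X\succeq0.\tag{5.2}
$$

We claim that $(UU^*)^{-1}\to\Delta$. Since the quadrature weights are positive, $UU^*$ dominates the quadrature sum for $P_{c,\nu}$, and that sum converges to $P_{c,\nu}\succ0$. The inverses therefore eventually exist and are bounded. By (5.2), each of their limit points $\Delta_*$ satisfies $\Delta_*\preceq\Delta$.

For the opposite inequality, fix $y\in\mathbb C^{n_y}$ and put $q=\Delta y$. From $P_{c,\nu}^{-1}\succeq\Delta$ we obtain $q^*P_{c,\nu}q\le y^*\Delta y$. By monotone convergence, the function
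$$
f(i\omega)=q^*\big(\Phi B\Psi^{-1}B^T\Phi^*\big)(i\omega)\,q
$$
satisfies $\frac1{2\pi}\int_{\mathbb R}f(i\omega)\,\mathrm d\omega\le y^*\Delta y$. A nonnegative integrable rational function has no real poles and is $O(\omega^{-2})$. The rules thus converge for $f$, and
$$
\lim q^*UU^*q\le y^*\Delta y.
$$
Passing to the limit in
$$
y^*(UU^*)^{-1}y\ge2\operatorname{Re}(q^*y)-q^*UU^*q
$$
gives $y^*\Delta_*y\ge y^*\Delta y$. This proves the claim. The same argument gives $(LL^*)^{-1}\to X^{-1}-Y$.

In balanced coordinates, (5.2) implies $\sigma_j\le1$, and
$$
(UU^*LL^*)^{-1}\to(\Sigma^{-1}-\Sigma)^2.
$$
The first $r$ diagonal entries of the limit are strictly smaller than the others. Let $I_r$ consist of the first $r$ columns of the identity. The spectral projector $\Pi$ of $UU^*LL^*$ for its $r$ largest eigenvalues then converges to $I_rI_r^T$.

Put $S_c=U\widetilde V\widetilde\Lambda^{-1/2}$ and $S_o=L\widetilde Z\widetilde\Lambda^{-1/2}$. Their columns are right and left eigenvectors for these eigenvalues, and $S_o^*S_c=I$. Hence $\Pi=S_cS_o^*$. The model (3.2) is $(S_o^*AS_c,S_o^*B,CS_c)$. The change of basis $S_o^*I_r$ is eventually invertible and turns this model into
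$$
\big((I_r^T\Pi I_r)^{-1}I_r^T\Pi A\Pi I_r,\quad(I_r^T\Pi I_r)^{-1}I_r^T\Pi B,\quad C\Pi I_r\big).
$$
These matrices converge to $(A_r,B_r,C_r)$. ☐

### 5.2. Stochastic balancing

Let $A$ be stable and $GG^*\succ0$ on $i\mathbb R\cup\{\infty\}$. Define
$$
AP_0+P_0A^T=BB^T,\qquad B_0=P_0C^T+BD^T,\qquad\mathcal Z(s)=C\Phi(s)B_0+\tfrac12DD^T.
$$
Then $\mathcal Z+\mathcal Z^*=GG^*$ on $i\mathbb R$. Let $X,Y,P_c,P_o$ refer to the PR case for $\mathcal Z$. Balanced stochastic truncation balances $P_0$ against $X$ and truncates $(A,B,C,D)$; see [5, 8]. We do not assume that $G$ is minimum phase.

**Theorem 5.2.** *Let (1.1) and the preceding assumptions hold, and let the $r$-th and $(r+1)$-st largest eigenvalues of $P_0X$ be different. Take three convergent sequences of rules with pairwise disjoint nodes. The construction below uses only $D$, the samples of $G$ at these nodes and two SVDs. Its output converges, up to unitary changes of basis, to the balanced stochastic truncation of order $r$.*

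*Proof.* The realization of $\mathcal Z$ need not be controllable. However, the stabilizing solutions $X,Y\succeq0$ exist because $A$ is stable and $\mathcal Z+\mathcal Z^*\succ0$ on $i\mathbb R\cup\{\infty\}$ ([15], Chapter 13). The proof of (2.8) uses no more than this.

Observability gives $P_o\succ0$. Hence $X\succ0$ and $X^{-1}-Y=P_o^{-1}\succ0$, so $YX$ is diagonalizable with eigenvalues in $[0,1)$. Let $\phi(x)=2/(1+\sqrt{1+4x})$. Since $P_cP_o=YX(I-YX)^{-2}$ and $\phi(x/(1-x)^2)=1-x$ on $[0,1)$, we obtain
$$
X=P_o\,\phi(P_cP_o).\tag{5.3}
$$

Let the third rule have nodes $s_j^0$ and weights $a_j^0$, and let $U_0$ have the block columns $(a_j^0)^{1/2}\Phi(s_j^0)B$. Then $U_0U_0^*\to P_0$, and so $\widetilde B_0:=U_0U_0^*C^T+BD^T\to B_0$. At a node $s$ of one of the other two rules,
$$
C\Phi(s)\widetilde B_0=G_0(s)D^T+\sum_ja_j^0\,\frac{G_0(s_j^0)-G_0(s)}{s-s_j^0}\,G_0(s_j^0)^*.
$$
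Form $\mathbb L$ as in (3.1) from these values, with $\Psi_c=\Psi_o=GG^*$. Then $\mathbb L=L^*U$, where $U$ is built with $\widetilde B_0$ in place of $B$. We have $UU^*\to P_c$ and $LL^*\to P_o$.

One SVD gives $S=\phi(\mathbb L\mathbb L^*)^{1/2}$, and (5.3) implies
$$
(LS)(LS)^*=LL^*\phi(UU^*LL^*)\to X.
$$
Now apply Step 3 to
$$
SL^*U_0,\qquad SL^*AU_0,\qquad SL^*B,\qquad CU_0.
$$
These matrices are given by samples of $G$, as in Lemma 3.1. Lemma 3.2 for the pair $(P_0,X)$ completes the proof. ☐

## 6. Conclusions

Under (1.1) and (2.1), the decoupled blocks of the time-periodic optimality system give Gramians with the same balanced coordinates as the Riccati solutions. If (2.9) holds, LQG, bounded-real and positive-real truncation therefore reduce to a pointwise weighting of frequency samples and one SVD. In this regular setting we bounded the number of samples, allowed for sample errors, and obtained structure preservation and a horizon-independent estimate for tracking problems.

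Several questions remain. The constant $c_0$ was not optimized, and the admissible sample error $(\tau/\kappa)^{2c_0}$ is likely to be pessimistic. For singular positive-real problems we proved convergence, but neither a rate nor passivity at a finite number of samples. The result for stochastic balancing is also qualitative. No numerical experiments are reported here.

## Appendix A. Perturbation of the square-root formulas

*Proof of Lemma 3.2.* We use $\lesssim$ as in the proof of Theorem 3.4. Append zero columns to $U$ and $L$, if necessary, so that each has at least $n_y$ columns, and pad the four data matrices accordingly. This does not change the output of Step 3.

Write $U=(UU^*)^{1/2}O_c$ and $L=(LL^*)^{1/2}O_o$, where $O_c$ and $O_o$ have orthonormal rows. Define the exact factors
$$
U_\star=P_c^{1/2}O_c,\qquad L_\star=P_o^{1/2}O_o.
$$
For positive semidefinite matrices, $\|M_1^{1/2}-M_2^{1/2}\|\le\|M_1-M_2\|^{1/2}$. Thus $\|U-U_\star\|\le\eta$ and $\|L-L_\star\|\le\eta$. The data $\mathbb L,\mathbb M,\mathbb B,\mathbb G$ supplied to Step 3 are therefore within $\lesssim\eta$ of
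$$
\mathbb L_\star=L_\star^*U_\star,\qquad\mathbb M_\star=L_\star^*AU_\star,\qquad\mathbb B_\star=L_\star^*B,\qquad\mathbb G_\star=CU_\star.
$$
These four matrices have norms $\lesssim1$ and are invariant under changes of state coordinates.

In balanced coordinates, $U_\star=\Lambda^{1/2}V_\star^*$ and $L_\star=\Lambda^{1/2}Z_\star^*$, where $\Lambda=\operatorname{diag}(\lambda_j)$ and $V_\star,Z_\star$ have orthonormal columns. Hence $\mathbb L_\star=Z_\star\Lambda V_\star^*$. Let $Z$ and $V$ be the first $r$ columns of $Z_\star$ and $V_\star$, and let $\Lambda_r\succeq\gamma I$ be the leading block of $\Lambda$. Then
$$
A_r=\Lambda_r^{-1/2}Z^*\mathbb M_\star V\Lambda_r^{-1/2},\qquad B_r=\Lambda_r^{-1/2}Z^*\mathbb B_\star,\qquad C_r=\mathbb G_\star V\Lambda_r^{-1/2}.\tag{A.1}
$$
This proves the bounds on their norms.

The columns of $2^{-1/2}(Z;V)$ span the invariant subspace for the $r$ largest eigenvalues of
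$$
\begin{pmatrix}0&\mathbb L_\star\\\mathbb L_\star^*&0\end{pmatrix}.
$$
These eigenvalues are separated from the rest by $\gamma$. The columns of $2^{-1/2}(\widetilde Z;\widetilde V)$ have the same role for $\mathbb L$. For large $c$ we have $\|\mathbb L-\mathbb L_\star\|\le\gamma/4$. The Davis–Kahan theorem [20] then bounds the sine of the largest angle between the two subspaces by $2\|\mathbb L-\mathbb L_\star\|/\gamma$. Consequently, there is one unitary $O$ with
$$
\|\widetilde ZO-Z\|+\|\widetilde VO-V\|\lesssim\eta.
$$
It follows that the Hermitian matrix $O^*\widetilde\Lambda O=(\widetilde ZO)^*\mathbb L(\widetilde VO)$ is within $\lesssim\eta$ of $\Lambda_r$. Both matrices dominate $\gamma I/2$, so their inverse square roots also differ by $\lesssim\eta$. Finally,
$$
O^*\widetilde AO=(O^*\widetilde\Lambda O)^{-1/2}(\widetilde ZO)^*\mathbb M(\widetilde VO)(O^*\widetilde\Lambda O)^{-1/2},
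$$
and analogous formulas hold for $O^*\widetilde B$ and $\widetilde CO$. Comparing them with (A.1), one factor at a time, proves (3.4). ☐
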